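# A short proof of stable low-rank matrix recovery under complete perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wang, Zhang and Wang showed that nuclear norm minimization stably recovers an approximately low-rank matrix when both the measurements and the measurement operator are perturbed. Their restricted isometry condition reduces to the sharp bound $\delta_{2r}<1/\sqrt2$ when the operator is exact. Their proof follows Cai and Zhang: it writes the tail of the error as a convex combination of low-rank matrices and expands a quadratic identity with a tuned parameter. We give a self-contained proof that needs neither step. The tail is replaced by a single greedily chosen matrix, after which the threshold follows from one application of the restricted isometry property. The hypotheses and the noise constant are unchanged, and the compressibility constant is no larger. The argument also covers restricted isometry constants of order $tr$ for every $t>1$.

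**Key words.** Low-rank matrix recovery; restricted isometry property; complete perturbation; nuclear norm minimization.

## 1 Introduction

In low-rank matrix recovery one estimates a matrix $X\in\mathbb R^{n_1\times n_2}$, of exactly or approximately low rank, from $y=\mathcal A(X)$, where $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear. In the completely perturbed model, only
$$\hat y=y+z\qquad\text{and}\qquad \hat{\mathcal A}=\mathcal A+\mathcal E \tag{1.1}$$
are available, with $z$ a noise vector and $\mathcal E$ a linear perturbation. The estimate is a solution of
$$\min_{Y\in\mathbb R^{n_1\times n_2}}\|Y\|_*\quad\text{s.t.}\quad\|\hat{\mathcal A}(Y)-\hat y\|_2\le\epsilon', \tag{1.2}$$
where $\|\cdot\|_*$ is the nuclear norm and $\epsilon'$ accounts for both errors. Guarantees for (1.2) are usually expressed through the restricted isometry property (RIP) [1, 2].

**Definition 1.1.** *The restricted isometry constant $\delta_k$ of $\mathcal A$ is the least nonnegative number such that*
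$$\big|\,\|\mathcal A(Y)\|_2^2-\|Y\|_F^2\,\big|\le\delta_k\|Y\|_F^2\qquad\text{whenever }\operatorname{rank}Y\le k. \tag{1.3}$$

For sparse vectors and $\mathcal E=0$, arguments that cut the error into blocks give the sufficient conditions $\delta_{2r}<\sqrt2-1$ [3] and $\delta_{2r}<4/\sqrt{41}$ [4]. The bound cannot exceed $1/\sqrt2$ [5]. Cai and Zhang [6] reached this value for both vectors and matrices, as the case $t=2$ of $\delta_{tr}<\sqrt{(t-1)/t}$. Their main tool, also found by Xu and Xu [7], represents the points of a polytope as convex combinations of sparse vectors. The later treatments [8, 9] use it to obtain a robust null space property. Recently R. Y. Zhang [10] carried the sharp threshold over to the rank-restricted matrix LASSO.

Herman and Strohmer [11] analyzed complete perturbations for sparse vectors. Huang, Wang, Zhang and Wang [12, Theorem 2.1] combined that analysis with the method of [6] to obtain the matrix theorem that we reprove here.

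Our argument is easiest to see when $\operatorname{rank}X\le r$ and there is no noise or perturbation. Let $Z$ be the recovery error, let $H$ be its best rank-$r$ approximation, and put $B(P,Q)=\langle P,Q\rangle-\langle\mathcal A(P),\mathcal A(Q)\rangle$. Move the mass of the tail $Z-H$ onto the at most $r$ singular directions of the tail where the linear functional $B(H,\cdot)$ is largest and positive. This gives one matrix $W\perp H$ of rank at most $r$, with $\|W\|_F\le\|H\|_F$, and
$$\|H\|_F^2=B(H,Z)\le B(H,H+W)\le\delta_{2r}\|H\|_F\|H+W\|_F\le\sqrt2\,\delta_{2r}\|H\|_F^2. \tag{1.4}$$
Hence $Z=0$ when $\delta_{2r}<1/\sqrt2$. The general proof is this line with the error terms retained.

The ingredients have precedents. The choice of $W$ is the finite bathtub principle [13], which is a dual form of the polytope lemma of [6, 7]. Testing against the head of the error goes back at least to [3], and the bilinear form of the RIP is standard [14]. The proof in [4] already treats the head–head and head–tail terms jointly, one block at a time. Our contribution is the combination (1.4). Since only one linear functional of the tail occurs, the tail need not be decomposed at all.

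Section 2 states the results and compares them with [12]. Section 3 contains the proofs, and Section 4 concludes.

## 2 Notation and the main results

Assume $n_1\le n_2$. Write a singular value decomposition (SVD) as $Y=\sum_{i=1}^{n_1}\sigma_i(Y)u_iv_i^\top$, with nonincreasing singular values and $\sigma_i(Y)=0$ for $i>n_1$. Let $Y_{[j]}$ be the sum of the terms with $i\le j$, and let $Y_{[j]^c}=Y-Y_{[j]}$. We write $\|\mathcal A\|_{op}$ for the supremum of $\|\mathcal A(Y)\|_2$ over $\|Y\|_F=1$, and $\|\mathcal A\|_{op}^{(k)}$ for the same supremum restricted to rank at most $k$. Thus $\|\mathcal A\|_{op}^{(k)}\le\sqrt{1+\delta_k}$.

As in [11, 12], the perturbation levels are numbers satisfying
$$\|\mathcal E\|_{op}\le\epsilon_{\mathcal A}\|\mathcal A\|_{op},\qquad \|\mathcal E\|_{op}^{(k)}\le\epsilon_{\mathcal A}^{(k)}\|\mathcal A\|_{op}^{(k)},\qquad \|z\|_2\le\epsilon_y\|y\|_2. \tag{2.5}$$
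For a nonzero matrix $X$ of any rank, set
$$t_r=\frac{\|X_{[r]^c}\|_F}{\|X_{[r]}\|_F},\quad s_r=\frac{\|X_{[r]^c}\|_*}{\sqrt r\,\|X_{[r]}\|_F},\quad \kappa=\sqrt{\frac{1+\delta_r}{1-\delta_r}},\quad \alpha=\frac{\|\mathcal A\|_{op}}{\sqrt{1-\delta_r}}.$$

**Theorem 2.1.** *Suppose that*
$$\delta_{2r}<\frac{1+1/\sqrt2}{(1+\epsilon_{\mathcal A}^{(2r)})^2}-1, \tag{2.6}$$
*and that*
$$t_r+s_r<\frac1\kappa,\qquad \epsilon'=\left[\frac{\epsilon_{\mathcal A}^{(r)}\kappa+\epsilon_{\mathcal A}\alpha t_r}{1-\kappa(t_r+s_r)}+\epsilon_y\right]\|y\|_2. \tag{2.7}$$
*Put $\delta=(1+\delta_{2r})(1+\epsilon_{\mathcal A}^{(2r)})^2-1$ and $\gamma=1/\sqrt2-\delta$, so that (2.6) says $\gamma>0$. Then every solution $X^*$ of (1.2) satisfies*
$$\|X-X^*\|_F\le C\epsilon'+D_0\frac{\|X_{[r]^c}\|_*}{\sqrt r}, \tag{2.8}$$
*where*
$$C=\frac{2\sqrt{1+\delta}}{\gamma},\qquad D_0=\frac{\delta/\sqrt2+\sqrt{\gamma\delta}+1/2}{\gamma}.$$

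**Remark 2.2.** This contains [12, Theorem 2.1], where the index $s$ in the error bound is a misprint for $r$. The hypotheses and the constant $C$ are the same. The second constant stated there is
$$D=\frac{\delta/\sqrt2+\sqrt{2\gamma\delta+1/2}}{\gamma},$$
and $D_0\le D$ because $(\sqrt{\gamma\delta}+1/2)^2\le2\gamma\delta+1/2$. The proof in [12] ends with a slightly different constant, $(\delta/\sqrt2+\sqrt{2\gamma\delta}+1/2)/\gamma$. That constant is also at least $D_0$.

**Remark 2.3.** The proofs in [6, 12] split the tail at a threshold and decompose its small part by a lemma that is proved by induction on the support. They then average a quadratic identity over the pieces, estimate its two sides, and tune a parameter to $\sqrt2-1$. Here Lemma 3.1 and the single chain (3.14) replace all of these steps. Lemma 3.1 also supplies the bound on $\mathcal A$ at matrices of arbitrary rank, which [12] imports from [15]. We make no line-by-line comparison with [10], whose theorems concern a different estimator and exactly low-rank targets.

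The proof extends to other orders. Following [6], a noninteger order $tr$ means $\lceil tr\rceil$.

**Corollary 2.4.** *Let $t>1$ and $\theta=\sqrt{(t-1)/t}$. Put $\delta=(1+\delta_{tr})(1+\epsilon_{\mathcal A}^{(tr)})^2-1$ and $\gamma=\theta-\delta$. If $\gamma>0$ and (2.7) holds, then (2.8) holds with $C$ and $D_0$ replaced by*
$$C_t=\frac{2\sqrt2\,\theta\sqrt{1+\delta}}{\gamma},\qquad D_t=\frac{2\sqrt2\,\delta+2\theta\sqrt{t\gamma\delta}}{t\gamma}+\frac1{\sqrt2}.$$

**Remark 2.5.** The constants in [12, Corollary 2.5] are $C'=C_t$ and
$$D'=\frac{4\sqrt2\,\delta+4\sqrt{t\gamma\delta}+\sqrt2\,t(\theta-\delta_{tr})}{t\gamma}.$$
Since $\theta\le1$ and $\theta-\delta_{tr}\ge\gamma$, we have $D_t\le D'/2$. For $t=1$ the hypothesis of that corollary cannot hold. The null space statement [12, Theorem 2.8] is a separate result with a different hypothesis, and we do not treat it.

## 3 The proof of the main results

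We use only standard linear algebra: the SVD, the spectral theorem with the min–max principle, and the Cauchy–Schwarz inequality. The first lemma provides the matrix $W$.

**Lemma 3.1.** *Let $j,k\ge1$ be integers, and suppose that $\sigma_{j+1}(Y)\le\beta$ and $\|Y_{[j]^c}\|_*\le k\beta$. For every linear functional $f$ on $\mathbb R^{n_1\times n_2}$ there is a matrix $W$ with*
$$\operatorname{rank}W\le k,\qquad \langle W,Y_{[j]}\rangle=0,\qquad \|W\|_F\le\sqrt k\,\beta,\qquad f(Y_{[j]^c})\le f(W).$$

**Proof of Lemma 3.1.** Put $g_i=f(u_iv_i^\top)$ for $j<i\le n_1$. If at least $k$ of these numbers are positive, let $S$ index the $k$ largest and let $\mu=\min_{i\in S}g_i$. Otherwise let $S$ index the positive ones and let $\mu=0$. The matrix $W=\beta\sum_{i\in S}u_iv_i^\top$ has the first three properties. Since $g_i\ge\mu\ge0$ on $S$, $g_i\le\mu$ off $S$, and $\mu k=\mu|S|$,
$$f(Y_{[j]^c})=\sum_{i>j}\sigma_i(Y)(g_i-\mu)+\mu\|Y_{[j]^c}\|_*\le\beta\sum_{i\in S}(g_i-\mu)+\mu k\beta=f(W).\qquad\square$$

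The next two lemmas are known, and we prove them to keep the paper self-contained. The first is the matrix form of an estimate in [11].

**Lemma 3.2.** *If $\delta_r<1$ and (2.7) holds, then $X$ is feasible for (1.2).*

**Proof of Lemma 3.2.** Let $T=X_{[r]^c}$. Apply Lemma 3.1 to $Y=T$, with $j=k=r$, $\beta=\|T\|_*/r$ and $f=\langle\mathcal A(T),\mathcal A(\cdot)\rangle$. This gives
$$\|\mathcal A(T)\|_2^2\le f(T_{[r]})+f(W)\le\|\mathcal A(T)\|_2\sqrt{1+\delta_r}\left(\|T\|_F+\frac{\|T\|_*}{\sqrt r}\right).$$
Thus $\|\mathcal A(T)\|_2\le\sqrt{1+\delta_r}\,(t_r+s_r)\|X_{[r]}\|_F$. Writing $X=X_{[r]}+T$ and using (1.3) and (2.5), we obtain
$$\begin{aligned}
\|y\|_2&\ge\big[1-\kappa(t_r+s_r)\big]\sqrt{1-\delta_r}\,\|X_{[r]}\|_F,\\
\|\mathcal E(X)\|_2&\le\big[\epsilon_{\mathcal A}^{(r)}\kappa+\epsilon_{\mathcal A}\alpha t_r\big]\sqrt{1-\delta_r}\,\|X_{[r]}\|_F.
\end{aligned}$$
Therefore $\|\hat{\mathcal A}(X)-\hat y\|_2\le\|\mathcal E(X)\|_2+\|z\|_2\le\epsilon'$. $\square$

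The second is Mirsky's inequality [16] for the nuclear norm, with a classical monotonicity proof (compare [17]). Its use in matrix recovery follows [18].

**Lemma 3.3.** *For all $X,Z\in\mathbb R^{n_1\times n_2}$, we have $\sum_i|\sigma_i(X)-\sigma_i(Z)|\le\|X-Z\|_*$.*

**Proof of Lemma 3.3.** For symmetric $P,Q$, split $P-Q=R_+-R_-$ into its positive and negative parts, and let $N=P+R_-=Q+R_+$. By the min–max principle, the ordered eigenvalues satisfy $\lambda_i(N)\ge\max\{\lambda_i(P),\lambda_i(Q)\}$. Hence
$$\sum_i|\lambda_i(P)-\lambda_i(Q)|\le\operatorname{tr}(2N-P-Q)=\operatorname{tr}(R_++R_-)=\|P-Q\|_*.$$
Take $P=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ and $Q=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. The eigenvalues of such a block matrix are the singular values with both signs, together with $n_2-n_1$ zeros. The display is therefore twice the claimed inequality. $\square$

We can now prove the theorem.

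**Proof of Theorem 2.1.** Define the symmetric bilinear form
$$B(P,Q)=\langle P,Q\rangle-\langle\hat{\mathcal A}(P),\hat{\mathcal A}(Q)\rangle.$$
Write $\epsilon=\epsilon_{\mathcal A}^{(2r)}$. If $\|Y\|_F=1$ and $\operatorname{rank}Y\le2r$, then
$$|B(Y,Y)|\le\delta_{2r}+2\|\mathcal A(Y)\|_2\|\mathcal E(Y)\|_2+\|\mathcal E(Y)\|_2^2\le\delta_{2r}+(2\epsilon+\epsilon^2)(1+\delta_{2r})=\delta.$$
So on any subspace consisting of matrices of rank at most $2r$, the eigenvalues of $B$ lie in $[-\delta,\delta]$. For $P,Q$ in such a subspace,
$$|B(P,Q)|\le\delta\|P\|_F\|Q\|_F. \tag{3.9}$$

Set
$$Z=X-X^*,\quad H=Z_{[r]},\quad a=\|H\|_F,\quad e=\frac{\|X_{[r]^c}\|_*}{\sqrt r},\quad \eta=2\sqrt{1+\delta}\,\epsilon'.$$
We may assume $a>0$, since otherwise $Z=0$. By Lemma 3.2 both $X$ and $X^*$ are feasible, so $\|\hat{\mathcal A}(Z)\|_2\le2\epsilon'$. Also $\|\hat{\mathcal A}(H)\|_2\le\sqrt{1+\delta}\,a$ by (3.9). Hence
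$$B(H,Z)\ge a^2-\eta a. \tag{3.10}$$
The minimality of $X^*$ and Lemma 3.3 give
$$\|X\|_*\ge\|X-Z\|_*\ge\|X_{[r]}\|_*-\|H\|_*+\|Z_{[r]^c}\|_*-\|X_{[r]^c}\|_*. \tag{3.11}$$
Since $r\sigma_{r+1}(Z)\le\|H\|_*\le\sqrt r\,a$, it follows that
$$\sigma_{r+1}(Z)\le a/\sqrt r,\qquad \|Z_{[r]^c}\|_*\le\sqrt r\,(a+2e). \tag{3.12}$$
The product of these two bounds dominates $\|Z_{[r]^c}\|_F^2$, so
$$\|Z\|_F\le\sqrt{a^2+a(a+2e)}\le\sqrt2\,a+e/\sqrt2. \tag{3.13}$$

We now bound $a$. By (3.12), Lemma 3.1 applies to $Y=Z$ with $j=k=r$, $\beta=(a+2e)/\sqrt r$ and $f=B(H,\cdot)$. It gives a matrix $W\perp H$ of rank at most $r$, with $\|W\|_F\le a+2e$. Every matrix in the span of $H$ and $W$ has rank at most $2r$. So (3.10) and (3.9) yield
$$a^2-\eta a\le B(H,Z)\le B(H,H+W)\le\delta a\sqrt{a^2+(a+2e)^2}. \tag{3.14}$$

It remains to read off the constants. Put $w=\sqrt2(a+e)$. The square root in (3.14) equals $\sqrt{w^2+2e^2}$, which is at most $w+e^2/w$. Dividing (3.14) by $a$ and substituting $a=w/\sqrt2-e$ gives
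$$\gamma w\le\eta+e+\delta e^2/w.$$
For $w>0$ and $p,q\ge0$,
$$w\le p+q^2/w\quad\Longrightarrow\quad w\le p+q, \tag{3.15}$$
because either $w\le q$ or $q^2/w\le q$. Hence $w\le(\eta+e)/\gamma+e\sqrt{\delta/\gamma}$, and (3.13) gives
$$\|Z\|_F\le w-\frac e{\sqrt2}\le\frac\eta\gamma+\frac{1-\gamma/\sqrt2+\sqrt{\gamma\delta}}{\gamma}\,e.$$
Since $1-\gamma/\sqrt2=1/2+\delta/\sqrt2$, this is (2.8). $\square$

**Proof of Corollary 2.4.** Keep the notation above, with the new values of $\delta$ and $\gamma$, and again assume $a>0$. Then (3.12) and (3.13) are unchanged, and (3.9) holds with $\lceil tr\rceil$ in place of $2r$.

Put $k=\lceil tr\rceil-r\ge(t-1)r$ and $\beta=\sqrt r(a+2e)/k$. Let $\ell$ be the number of indices $i>r$ with $\sigma_i(Z)>\beta$. As in [6], we move these into the head: let $H'=Z_{[r+\ell]}$ and $b=\|H'\|_F\ge a$. By (3.12), $\ell<k$ and $\|Z-H'\|_*\le(k-\ell)\beta$.

Apply Lemma 3.1 to $Z$ with $j=r+\ell$, with $k-\ell$ in place of $k$, and with $f=B(H',\cdot)$. We obtain $W\perp H'$ such that
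$$\operatorname{rank}H'+\operatorname{rank}W\le\lceil tr\rceil,\qquad \|W\|_F^2\le k\beta^2\le\frac{(b+2e)^2}{t-1}.$$
As in (3.10) and (3.14),
$$b^2-\eta b\le B(H',Z)\le B(H',H'+W)\le\delta b\sqrt{b^2+\frac{(b+2e)^2}{t-1}}.$$
With $w=(b+2e/t)/\theta$, the square root equals $\sqrt{w^2+4e^2/t}$, which is at most $w+2e^2/(tw)$. Therefore $\gamma w\le\eta+2e/t+2\delta e^2/(tw)$, and (3.15) gives
$$a\le b=\theta w-\frac{2e}t\le\frac{\theta\eta}{\gamma}+\left(\frac{2\delta}{t\gamma}+\theta\sqrt{\frac{2\delta}{t\gamma}}\right)e.$$
Substituting this into (3.13) proves the corollary. $\square$

## 4 Conclusion

We have reproved the RIP recovery theorem of [12] and its higher-order extension, under the same hypotheses and with constants that are no larger. The tail of the error enters the key estimate through one linear functional, so one low-rank matrix can stand in for it. The number $\sqrt2$ in the threshold then has a direct meaning: it bounds $\|H+W\|_F/\|H\|_F$ when $W$ is orthogonal to $H$ and no larger in norm. Taking $\mathcal E=0$ gives an equally short proof of the sufficient condition of Cai and Zhang.
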